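# A Short Proof of Convergence for Direct Training of SNNs with Surrogate Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) are commonly trained with hard spikes in the forward pass and smoothed derivatives in the backward pass. Wei, Man, Shi and Gu proved a non-asymptotic bound on the discrete-spike objective reached by this procedure. We give a short, self-contained proof of their theorem under the same assumptions. One inequality bounds the discrete objective at each iterate by a telescoping term, a noise term, and a function of the distance between the hard and smoothed trajectories. A scalar recursion bounds that distance, and averaging finishes the proof. The argument needs no convolution inequality, no intermediate stationarity bound, and only one tail estimate. It allows a step size four times as large and improves the coefficients from $(2,1,\frac32,1)$ to $(1,\frac12,\frac18,\frac12)$. An example shows that none of the new coefficients can be lowered.

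## 1 Introduction

Spiking neural networks compute with binary events. This makes them economical to run but difficult to train, because the threshold that produces a spike has no useful derivative. Surrogate gradients (SG) [1] and local zeroth-order (LocalZO) estimators [2] substitute a derivative in the backward pass only. The resulting update need not be the gradient of either the discrete objective $F$ or its smoothed version $F_\delta$.

Wei et al. [3, Theorem 1] showed that these updates nevertheless control $F$, up to residuals that measure how much membrane potential lies near the threshold. Their proof develops a stationarity bound for $F_\delta$, a tail bound on the gradient bias, and a tail bound on $F-F_\delta$, and then combines them. Over a finite horizon, both tail bounds rest on a convolution estimate for the propagation of spike errors.

Two choices shorten this route. First, we bring $F$ into the descent inequality before summing over iterations, so that the whole mismatch is carried by one scalar. Second, we measure the spike error accumulated *up to* each time instead of the error *at* each time. The convolution then becomes a recursion of the form $a_t\le\varepsilon+qa_{t-1}$.

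This paper contributes the following:

- A proof of the full theorem of [3], covering both of its stability branches, from one descent inequality and one scalar recursion.
- A larger step-size range, with coefficients that are optimal for that range.
- A corollary showing that layered leaky integrate-and-fire networks need neither stability condition.

## 2 Related Work

**Theory of direct SNN training.** The closest work is [3], and we know of no other proof of its theorem. The setting, the assumptions, the threshold-tail functional and the comparison of hard with smoothed trajectories all come from there. We also reuse its one-line contraction argument and the one-spike identity from its Appendix E.1, and we prove both below. Mukhoty et al. [2] identified the mean of LocalZO with a surrogate derivative. Gygax and Zenke [4] showed that surrogate gradients are in general not gradients of any loss. Nicholson [5] proves convergence when the forward pass is also smoothed, and Eamaz [6] studies straight-through training of quantized networks under different hypotheses.

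**Tools from optimization and control.** Our descent step is the standard one for biased SGD; see Ajalloeian and Stich [7, Lemma 2]. Their results assume a pointwise bound on the bias with fixed constants, whereas the present bound involves its average along the run. Substituting their step into [3] improves constants but leaves the rest of that proof in place. The random output index follows Ghadimi and Lan [8], and the Polyak–Łojasiewicz (PL) condition is used as in [9]. Letting the gradient of one objective control the value of another is the proxy-PL idea of Frei and Gu [10]. Truncated norms are a classical device of input–output stability theory [11, 12]. These tools are not new. Our contribution is the shorter proof built from them and its consequences.

## 3 Preliminaries

### 3.1 Spiking Neural Networks

Let $h(a)=\mathbf 1\{a>0\}$. The basic example is the leaky integrate-and-fire (LIF) network with layers $l\le L$, time steps $t\le T$, input $S_0$ and a fixed initial state:

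$$
\begin{aligned}
H_l[t]&=\beta V_l[t-1]+g_l(S_{l-1}[t];W_l),\\
S_l[t]&=h(H_l[t]-V_{\rm th}),\qquad V_l[t]=H_l[t](1-S_l[t]).
\end{aligned}\tag{1}
$$

Here $g_l$ is the synaptic map, $\beta$ the decay factor and $V_{\rm th}$ the threshold. The main theorem uses only the abstract description in Section 4.

### 3.2 Surrogate Derivatives and Local Zeroth-Order Estimation

Fix $\delta>0$ and a random variable $\tilde z$ with even density $\tilde\lambda$. The smoothed spike, its derivative and the smoothing tail are

$$
h_\delta(a)=\mathbb E\,h(a+\delta\tilde z),\qquad g_\delta(a)=\delta^{-1}\tilde\lambda(a/\delta),\qquad \Psi(a)=\mathbb P(|\tilde z|\ge a).
$$

At a node with signed threshold distance $a$, SG backpropagates the factor $g_\delta(a)$. LocalZO backpropagates an independent unbiased estimate of that factor, described in Appendix A.

## 4 Problem Setup

### 4.1 Notation and Update Rule

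Let $\xi$ be uniform on a finite training set, and let $W\in\mathbb R^d$ be the parameters. The network has $M$ spiking nodes, arranged in $T$ temporal blocks. Norms are Euclidean, and scalar functions act coordinatewise.

**Forward propagation.** A trajectory $s\in[0,1]^M$ induces signed threshold distances $u(s,W;\xi)\in\mathbb R^M$. Suppressing $(W;\xi)$, the hard and smoothed trajectories satisfy

$$
s^{\rm d}=h(u^{\rm d}),\quad u^{\rm d}=u(s^{\rm d}),\qquad\qquad s^{\rm s}=h_\delta(u^{\rm s}),\quad u^{\rm s}=u(s^{\rm s}).
$$

**Backward propagation.** Write $G_\delta(s,W;\xi)\in\mathbb R^d$ for the result of backpropagating the loss $\ell(s,W;\xi)$ along $s$ with spike derivative $g_\delta$. Along $s^{\rm s}$ this is the ordinary chain rule, so it returns the gradient of the smoothed sample loss.

**Update rule.** Starting from a fixed $W_0$, iteration $k$ draws $B$ samples and $m$ collections of perturbations per sample, and sets

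$$
W_{k+1}=W_k-\eta\hat g_k,\qquad \hat g_k=\frac1{Bm}\sum_{j=1}^B\sum_{r=1}^m\hat g(W_k;\xi_{k,j},z_{k,j,r}).
$$

For SG the perturbations play no role. Let $\mathbb E_k$ denote expectation given all draws before iteration $k$. Put $g(W;\xi)=\mathbb E_z\,\hat g(W;\xi,z)$ and $\mu_k=\mathbb E_k\hat g_k=\mathbb E_\xi\, g(W_k;\xi)$.

### 4.2 Discrete and Smoothed Objectives

The two objectives are

$$
F(W)=\mathbb E_\xi\,\ell(s^{\rm d},W;\xi),\qquad F_\delta(W)=\mathbb E_\xi\,\ell(s^{\rm s},W;\xi).
$$

### 4.3 Assumptions

The assumptions and their numbering are those of [3]. Assumptions 3 and 4 are imposed at every visited $W$, for every $\xi$ and all $s,s'\in[0,1]^M$.

**Assumption 1 (Smoothness).** *$F_\delta$ is bounded below and differentiable. Its gradient $\nabla F_\delta(W)=\mathbb E_\xi\, G_\delta(s^{\rm s},W;\xi)$ is $L_\delta$-Lipschitz on $\mathbb R^d$.*

**Assumption 2 (Sampling and variance).** *Given the past, the samples $\xi_{k,j}$ are independent copies of $\xi$. Given also the samples, the perturbations $z_{k,j,r}$ are drawn independently. Moreover,*

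$$
\mathbb E_\xi\|g(W_k;\xi)-\mu_k\|^2\le\sigma_{\rm mb,1}^2,\qquad \mathbb E_z\|\hat g(W_k;\xi,z)-g(W_k;\xi)\|^2\le\sigma_{\rm sg,1}^2\quad\text{for all }\xi .
$$

We abbreviate $\sigma^2=\sigma_{\rm mb,1}^2/B+\sigma_{\rm sg,1}^2/(Bm)$. In [3] this quantity is written $\sigma_{\rm mb}^2+\sigma_{\rm sg}^2/m$.

**Assumption 3 (Regularity of the computation graph).**

- (i) $\|G_\delta(s,W;\xi)-G_\delta(s',W;\xi)\|\le\Gamma\|s-s'\|$.
- (ii) $\|u(s,W;\xi)-u(s',W;\xi)\|\le L_u\|s-s'\|$.
- (iii) *$h_\delta$ is $L_h$-Lipschitz.*
- (iv) *The temporal blocks satisfy $\|u^{\rm d}_t-u^{\rm s}_t\|\le L_{\rm c}\|s^{\rm d}_{t-1}-s^{\rm s}_{t-1}\|$ for $1\le t\le T$, with common initialization $s_0^{\rm d}=s_0^{\rm s}$.*

**Assumption 4 (Lipschitz loss).** $|\ell(s,W;\xi)-\ell(s',W;\xi)|\le L_s\|s-s'\|$.

**Assumption 5 (Restricted PL condition).** *A deterministic set $\mathcal U$ contains $W_0,\dots,W_K$ almost surely. For some $\mu_{\mathcal U}>0$ and some minimizer $\bar W$ of $F_\delta$ on $\mathcal U$,*

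$$
\|\nabla F_\delta(W)\|^2\ge2\mu_{\mathcal U}\big(F_\delta(W)-F_\delta(\bar W)\big)\qquad(W\in\mathcal U).
$$

## 5 Main Theorem

### 5.1 Non-asymptotic Bound for the Discrete Objective

Let $\Delta_\delta=F_\delta(W_0)-F_\delta(\bar W)$. The averaged threshold tail and the amplification factor are

$$
\bar{\mathcal T}_K=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\mathbb E_\xi\sum_{i=1}^M\Psi\Big(\frac{|u_i^{\rm d}(W_k;\xi)|}{\delta}\Big),\qquad
\Lambda_\delta=\begin{cases}(1-L_hL_u)^{-1}&\text{if }L_hL_u<1,\\[2pt] \sum_{t=0}^{T-1}(L_hL_{\rm c})^t&\text{under Assumption 3(iv).}\end{cases}
$$

If both conditions hold, either value may be used. Set $\bar{\mathcal B}^2_{\delta,K}=\Gamma^2\Lambda_\delta^2\bar{\mathcal T}_K$.

**Theorem 1 (Convergence for the discrete objective).** *Let Assumptions 1, 2, 3(i)–(iii), 4 and 5 hold, along with $L_hL_u<1$ or Assumption 3(iv). Suppose that*

$$
g(W_k;\xi)=G_\delta(s^{\rm d}(W_k;\xi),W_k;\xi).\tag{2}
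$$

*Let $R$ be uniform on $\{0,\dots,K-1\}$ and independent of the run. For $0<\eta\le1/L_\delta$,*

$$
\mathbb E F(W_R)-F(\bar W)\le
\underbrace{\frac{\Delta_\delta}{\mu_{\mathcal U}\eta K}}_{\mathcal E_{\rm opt}}
+\underbrace{\frac{L_\delta\eta\sigma^2}{2\mu_{\mathcal U}}}_{\mathcal E_{\rm var}}
+\underbrace{\frac{\bar{\mathcal B}^2_{\delta,K}}{8\mu_{\mathcal U}}}_{\mathcal E_{\rm bias}}
+\underbrace{\frac{L_s\Lambda_\delta}{2}\sqrt{\bar{\mathcal T}_K}}_{\mathcal E_{\rm gap}}
+\underbrace{F_\delta(\bar W)-F(\bar W)}_{\mathcal E_{\rm ref}}.\tag{3}
$$

Theorem 1 of [3] has the same hypotheses, including (2), but requires $\eta\le1/(4L_\delta)$. Its right-hand side is

$$
2\mathcal E_{\rm opt}+2\mathcal E_{\rm var}+12\,\mathcal E_{\rm bias}+2\mathcal E_{\rm gap}+|\mathcal E_{\rm ref}|.
$$

The first four terms are nonnegative, so (3) implies that theorem in full. For completeness, Appendix A checks hypothesis (2) for SG and LocalZO.

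### 5.2 Proof Sketch

Completing the square in one descent step produces a squared bias minus a squared gradient norm. The distance between the two trajectories bounds the first from above. The PL condition bounds the second from below in terms of $F$ and the same distance. We bound that distance once and average over iterations.

The complete proof occupies Appendices B–D and invokes no result of [3]. The table shows what it replaces.

| Task | Proof in [3] | Present proof |
|---|---|---|
| Propagating spike errors | Unrolled recursion and Young's convolution inequality | Scalar recursion for a truncated norm |
| Bounding the noise | Three conditional variance computations | One orthogonal expansion |
| Descent | Two lossy splittings, a stationarity bound, then PL conversion | One completed square, with PL inserted at once |
| Reaching $F$ | Separate tail estimates for the bias and the objective gap | One tail estimate, applied in the last step |

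## 6 Framework for the Analysis

### 6.1 A Single Measure of Mismatch

Define

$$
\rho_k=\mathbb E_\xi\big\|s^{\rm d}(W_k;\xi)-s^{\rm s}(W_k;\xi)\big\|\le\sqrt M .
$$

By (2) and Assumption 1, $\mu_k$ and $\nabla F_\delta(W_k)$ are the averages of $G_\delta$ along the two trajectories. Likewise, $F(W_k)$ and $F_\delta(W_k)$ are the averages of $\ell$. Assumptions 3(i) and 4 therefore give

$$
\|\mu_k-\nabla F_\delta(W_k)\|\le\Gamma\rho_k,\qquad |F(W_k)-F_\delta(W_k)|\le L_s\rho_k.\tag{4}
$$

### 6.2 One-Step Bound for the Discrete Objective

**Proposition 1.** *Under the hypotheses of Theorem 1, almost surely for $0\le k<K$,*

$$
F(W_k)-F_\delta(\bar W)\le\frac{F_\delta(W_k)-\mathbb E_kF_\delta(W_{k+1})}{\mu_{\mathcal U}\eta}+\frac{L_\delta\eta\sigma^2+\Gamma^2\rho_k^2}{2\mu_{\mathcal U}}+L_s\rho_k.\tag{5}
$$

The proof is in Appendix B. The first term on the right telescopes in expectation, so only $\rho_k$ remains to be estimated.

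### 6.3 Tail Control of the Mismatch

**Proposition 2.** *Let Assumption 3(ii)–(iii) hold, along with $L_hL_u<1$ or Assumption 3(iv). For every visited $W$ and every $\xi$,*

$$
\|s^{\rm d}-s^{\rm s}\|^2\le\frac{\Lambda_\delta^2}{4}\sum_{i=1}^M\Psi\big(|u_i^{\rm d}|/\delta\big).\tag{6}
$$

The proof, in Appendix C, uses only a cumulative form of Assumption 3(iv). This is useful because (iv) itself excludes simple networks. If $0<h_\delta<1$, two LIF neurons in consecutive layers, joined by a nonzero weight, already violate (iv) at $t=1$. For the network (1), a cumulative form follows from (ii) alone, as Appendix E shows.

**Corollary 1.** *For the network (1), Theorem 1 holds with neither $L_hL_u<1$ nor Assumption 3(iv), on taking $\Lambda_\delta=\sum_{n=0}^{L+T-2}(L_hL_u)^n$.*

## 7 Sharpness of the Bound

The following example shows that none of the four coefficients in (3) can be reduced while the rest of the statement is kept.

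Take SG with $M=T=d=B=m=1$ and one neuron with $u\equiv0$. Then $s^{\rm d}=0$, $s^{\rm s}=\frac12$ and $\bar{\mathcal T}_K=1$. Assumption 3(iv) holds and gives $\Lambda_\delta=1$. Let $\xi$ be uniform on $\{-1,1\}$, and let

$$
\ell(s,W;\xi)=\frac{W^2}2-\xi W+(1-2s)\Big(1-\frac{\sin2\pi W}{2\pi}\Big).
$$

Then $F_\delta(W)=W^2/2$ and $G_\delta(s,W;\xi)=W-\xi-(1-2s)\cos2\pi W$. We may take $\mathcal U=\mathbb R$, $\bar W=0$, $L_\delta=\mu_{\mathcal U}=\sigma^2=1$ and $\Gamma=2$.

Choose $\eta=1$, a positive integer $W_0$, and $K=W_0^2$. The iterates are $W_{k+1}=1+\xi_{k,1}\in\{0,2\}$. At integer points, $F(W)=W^2/2+1$ and Assumption 4 holds with $L_s=2$. Hence

$$
\mathbb EF(W_R)-F(\bar W)=\frac32-\frac1K,\qquad
(\mathcal E_{\rm opt},\mathcal E_{\rm var},\mathcal E_{\rm bias},\mathcal E_{\rm gap},\mathcal E_{\rm ref})=\big(\tfrac12,\tfrac12,\tfrac12,1,-1\big).
$$

The two sides of (3) differ by $1/K$. Lowering any of the four coefficients therefore makes (3) false for large $W_0$.

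## 8 Conclusion

The convergence theorem for direct SNN training follows by averaging a one-step inequality and bounding one trajectory distance. The same argument gives optimal coefficients and removes the stability conditions for layered LIF networks. The bound still relies on the restricted PL condition, and its amplification factor can still grow exponentially with depth and horizon.

## References

[1] E. O. Neftci, H. Mostafa, and F. Zenke. Surrogate gradient learning in spiking neural networks. *IEEE Signal Processing Magazine*, 36(6):51–63, 2019.

[2] B. Mukhoty, V. Bojković, W. de Vazelhes, X. Zhao, G. De Masi, H. Xiong, and B. Gu. Direct training of SNN using local zeroth order method. *NeurIPS*, 2023.

[3] Z. Wei, T. Man, W. Shi, and B. Gu. Understanding the convergence of direct training of SNNs with surrogate gradients. *NeurIPS*, 2026.

[4] J. Gygax and F. Zenke. Elucidating the theoretical underpinnings of surrogate gradient learning in spiking neural networks. *Neural Computation*, 37(5):886–925, 2025.

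[5] M. Nicholson. Sharpness aware surrogate training for spiking neural networks. arXiv:2603.18039.

[6] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[7] A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051.

[8] S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.

[9] H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[10] S. Frei and Q. Gu. Proxy convexity: A unified framework for the analysis of neural networks trained by gradient descent. *NeurIPS*, 2021.

[11] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11(2):228–238, 1966.

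[12] C. A. Desoer and M. Vidyasagar. *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

## A Mean Alignment for SG and LocalZO

This appendix verifies hypothesis (2), following [2, 3]. It is not part of the proof of Theorem 1.

For SG, (2) is the definition of the update. For LocalZO, let $z$ have an even density $\lambda$ with $c=\mathbb Ez^2\in(0,\infty)$. The matching smoothing density is $\tilde\lambda(a)=c^{-1}\int_{|a|}^\infty t\lambda(t)\,dt$, which integrates to one by Fubini's theorem. The factor used at a node is

$$
\frac{z}{2\delta c}\big(h(a+\delta z)-h(a-\delta z)\big)=\frac{|z|}{2\delta c}\mathbf 1\{|z|>|a|/\delta\}\quad\text{almost surely},
$$

and its mean is $\delta^{-1}\tilde\lambda(a/\delta)=g_\delta(a)$. A backward path meets each node at most once, so the backward output is affine in each factor separately. The factors are independent, so taking expectations replaces each by its mean. This is (2).

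## B Proof of Proposition 1

*Proof.* Write $g_j=g(W_k;\xi_{k,j})$ and $\hat g_{j,r}=\hat g(W_k;\xi_{k,j},z_{k,j,r})$, so that

$$
\hat g_k=\mu_k+\sum_{j}\frac{g_j-\mu_k}{B}+\sum_{j,r}\frac{\hat g_{j,r}-g_j}{Bm}.
$$

Reveal the samples one at a time, and then the perturbations. Each summand after $\mu_k$ has mean zero given the earlier draws, so all the terms are orthogonal under $\mathbb E_k$. Assumption 2 then gives $\mathbb E_k\|\hat g_k\|^2\le\|\mu_k\|^2+\sigma^2$.

Put $\nabla_k=\nabla F_\delta(W_k)$. Integrating the Lipschitz gradient along the step and using $L_\delta\eta\le1$, we get

$$
\begin{aligned}
\mathbb E_kF_\delta(W_{k+1})-F_\delta(W_k)
&\le-\eta\langle\nabla_k,\mu_k\rangle+\frac{L_\delta\eta^2}{2}\big(\|\mu_k\|^2+\sigma^2\big)\\
&\le\frac\eta2\Big(\|\mu_k-\nabla_k\|^2-\|\nabla_k\|^2+L_\delta\eta\sigma^2\Big).
\end{aligned}\tag{7}
$$

By (4) and Assumption 5,

$$
\|\mu_k-\nabla_k\|^2\le\Gamma^2\rho_k^2,\qquad \|\nabla_k\|^2\ge2\mu_{\mathcal U}\big(F(W_k)-L_s\rho_k-F_\delta(\bar W)\big).
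$$

Insert these into (7) and divide by $\mu_{\mathcal U}\eta$ to obtain (5). ∎

## C Proof of Proposition 2

*Proof.* Put $e=s^{\rm d}-s^{\rm s}$, $v=u^{\rm d}-u^{\rm s}$ and $\varepsilon=\|h(u^{\rm d})-h_\delta(u^{\rm d})\|$. The number $|h(a)-h_\delta(a)|$ is the probability that adding $\delta\tilde z$ carries $a$ across the threshold. By symmetry it equals $\frac12\Psi(|a|/\delta)$. Since $\Psi^2\le\Psi$, it suffices to show that $\|e\|\le\Lambda_\delta\varepsilon$.

Let $\|\cdot\|_{\le t}$ be the Euclidean norm of the first $t$ blocks. Write $e=[h(u^{\rm d})-h_\delta(u^{\rm d})]+[h_\delta(u^{\rm d})-h_\delta(u^{\rm s})]$. Assumption 3(iii) gives

$$
\|e\|_{\le t}\le\varepsilon+L_h\|v\|_{\le t}.\tag{8}
$$

If $L_hL_u<1$, take $t=T$ and use Assumption 3(ii). This gives $\|e\|\le\varepsilon+L_hL_u\|e\|$, that is, $\|e\|\le\Lambda_\delta\varepsilon$.

Under Assumption 3(iv), squaring and summing over the first $t$ blocks gives

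$$
\|v\|_{\le t}\le L_{\rm c}\|e\|_{\le t-1}.\tag{9}
$$

So (8) yields $\|e\|_{\le t}\le\varepsilon+L_hL_{\rm c}\|e\|_{\le t-1}$, with $\|e\|_{\le0}=0$. After $T$ steps, $\|e\|\le\Lambda_\delta\varepsilon$. ∎

## D Proof of the Main Theorem

*Proof.* Since $\rho_k\le\sqrt M$ and $F_\delta$ is bounded below, (4) and (7) show by induction that $F_\delta(W_k)$ and $F(W_k)$ are integrable. Take expectations in (5) and average over $0\le k<K$. The first term telescopes, and $F_\delta(W_K)\ge F_\delta(\bar W)$ because $W_K\in\mathcal U$. Therefore

$$
\mathbb EF(W_R)-F_\delta(\bar W)\le\frac{\Delta_\delta}{\mu_{\mathcal U}\eta K}+\frac{L_\delta\eta\sigma^2+\Gamma^2\,\mathbb E\rho_R^2}{2\mu_{\mathcal U}}+L_s\,\mathbb E\rho_R .
$$

By Cauchy–Schwarz and (6),

$$
(\mathbb E\rho_R)^2\le\mathbb E\rho_R^2\le\tfrac14\Lambda_\delta^2\bar{\mathcal T}_K.
$$

Substituting and adding $F_\delta(\bar W)-F(\bar W)$ to both sides gives (3). ∎

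## E Proof of Corollary 1

*Proof.* Regroup the nodes of (1) into $L+T-1$ blocks, placing layer $l$ at time $t$ in block $l+t-1$. As a function of the trajectory, $H_l[t]$ depends only on $S_{l-1}[t']$ for $t'\le t$ and on $S_l[t']$ for $t'<t$. Thus each block of $u(s)$ depends only on earlier blocks of $s$.

Fix $n$. Let $s'$ agree with $s^{\rm d}$ on the first $n-1$ blocks and with $s^{\rm s}$ on the rest. Then $u(s')$ agrees with $u^{\rm d}$ on the first $n$ blocks. In the notation of Appendix C, Assumption 3(ii) gives

$$
\|v\|_{\le n}=\|u(s')-u(s^{\rm s})\|_{\le n}\le L_u\|s'-s^{\rm s}\|=L_u\|e\|_{\le n-1}.
$$

This is (9) for the new blocks, with $L_u$ in place of $L_{\rm c}$. Inequality (8) holds for any grouping, so (6) follows with $\Lambda_\delta=\sum_{n=0}^{L+T-2}(L_hL_u)^n$. The two stability conditions enter the proof of Theorem 1 only through (6). ∎
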